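# The worst case complexity of ARC$_q$ and trust region methods with bounded iterates in each fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many iterations Dussault's ARC$_q$ and the classical trust region method may need to reduce the gradient norm to $\epsilon$. The dimension $n$ is fixed, the Hessian is Lipschitz continuous, the subproblems are solved exactly and the iterates stay in a fixed ball. The bounds on the problem data are sufficiently large constants. With $\Lambda=\log(1/\epsilon)$, both methods have worst case complexity $\epsilon^{-1/2}$, $\epsilon^{-1}$, $\epsilon^{-3/2}\Lambda^{-3/4}$, $\epsilon^{-2}\Lambda^{-3}$ and $\epsilon^{-2}$ for $n=1,2,3,4$ and $n\ge5$ respectively. In this setting the $\mathcal O(\epsilon^{-3/2})$ bound stated for ARC$_q$ therefore holds if and only if $n\le3$, and then it holds for the trust region method too. If the regularization weight is kept above a positive floor, the complexity becomes $\epsilon^{-1/2}$, $\epsilon^{-1}$, $\epsilon^{-3/2}\Lambda^{-3}$ and $\epsilon^{-3/2}$ for $n=1,2,3$ and $n\ge4$.

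**Keywords:** Unconstrained optimization — Adaptive cubic regularization — Trust region algorithms — Worst case complexity — Sard's theorem

## Introduction

We study algorithms for the possibly nonconvex problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has gradient $g$ (a column vector) and a Lipschitz continuous Hessian $H$. Norms are Euclidean, and $q_x(d)=f(x)+g(x)^td+\frac12d^tH(x)d$. The trust region method (TR) and adaptive regularization by cubics (ARC) take as their step a global solution of, respectively,

$$\min_{\|d\|\le\delta}q_x(d)\qquad\text{and}\qquad\min_d\ q_x(d)+\frac{\|d\|^3}{3\alpha}.\tag{2}$$

Dussault [10] introduced the variant ARC$_q$, which judges the cubic step by the decrease of $q_x$. Writing $\beta$ for $\delta$ or $\alpha$, he obtained TR and ARC$_q$ as two instances of one scheme.

> **Algorithm 1.** Given $x_0$, $\beta_0>0$, $0<\gamma_1<\gamma_2\le1<\gamma_3$ and $0<\eta_1<\eta_2<1$, repeat for $k=0,1,\dots$
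>
> 1. Compute $d_k$ from (2) with $x=x_k$ and $\beta=\beta_k$.
> 2. Set $\Delta q_k=f(x_k)-q_{x_k}(d_k)$ and $r_k=(f(x_k)-f(x_k+d_k))/\Delta q_k$.
> 3. If $r_k<\eta_1$, set $x_{k+1}=x_k$ and $\beta_{k+1}=\gamma_1\beta_k$ (unsuccessful).
> 4. Otherwise set $x_{k+1}=x_k+d_k$ (successful), with $\beta_{k+1}=\gamma_2\beta_k$ if $r_k<\eta_2$, and $\beta_{k+1}=\gamma_3\beta_k$ if $r_k\ge\eta_2$ (very successful).

Theorem 4.2 of [10] states that ARC$_q$ reaches $\|g\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations, like the methods of [6, 15]. The bound for TR is $\mathcal O(\epsilon^{-2})$ [12]. However, inequality (9) in the proof of that theorem needs an upper bound on $\alpha_k$, which Algorithm 1 does not provide. Dussault and Orban [11] later assumed such a bound. We call *capped* ARC$_q$ the variant that enforces it by using $\min(\gamma_3\alpha_k,\alpha_{\max})$ in step 4, for a fixed $\alpha_{\max}\ge\alpha_0$.

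The convergence theorem of [10] makes a different assumption, namely that the iterates stay in a compact set. We ask whether this assumption can replace the cap, and what the complexity of the three variants then is.

Call a run $x_0,\dots,x_N$ *admissible* for $K$ and $\epsilon$ if

- $H$ is $K$-Lipschitz on $\mathbb R^n$, $\|g(x_0)\|\le K$ and $\|H(x_0)\|\le K$;
- $\|x_k-x_0\|\le K$ and $\|g(x_k)\|>\epsilon$ for $0\le k\le N$.

Let $W_n(\epsilon)$ be the supremum of $N$ over all $f$ and all admissible runs, and put $\Lambda=\log(1/\epsilon)$.

**Main Theorem.** *Fix $n$ and the parameters of the algorithm. There is $K_0$ such that, for each $K\ge K_0$ and all small $\epsilon$, $W_n(\epsilon)$ lies between two positive constant multiples of the entry below. The upper bounds hold for every $K>0$.*

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|---|
| ARC$_q$ and TR | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-3/2}\Lambda^{-3/4}$ | $\epsilon^{-2}\Lambda^{-3}$ | $\epsilon^{-2}$ |
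| capped ARC$_q$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-3/2}\Lambda^{-3}$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |

The functions giving the lower bounds depend on $\epsilon$ and on the variant. Their level sets $\{f\le f(x_0)\}$ and their gaps $f(x_0)-\inf f$ are bounded uniformly in $\epsilon$. For $n\ge4$ they are therefore counterexamples to [10, Theorem 4.2] as stated without a cap.

The closest earlier results are the slow examples of Cartis, Gould and Toint [4, 7, 8] and the planar Newton chain of Jiang, Marumo, Jiang and Takeda [14]. They show that the exponents $3/2$ for ARC and $2$ for Newton and TR methods are sharp in one or two variables, but their iterates travel arbitrarily far as $\epsilon\to0$. We borrow two ideas from them. One is to prescribe the run and then interpolate. The other is to carry the gradient in a direction of high curvature while moving in a flat direction.

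The lower bounds of Carmon et al. [3] require a dimension that grows with $1/\epsilon$. Gratton, Sim and Toint [13] improve $\mathcal O$ to $o$ for each fixed function, without a uniform rate. Sun and Bao [17] determine the best deterministic query complexity on a box of fixed dimension. It is attained by a subdivision method and does not determine the behaviour of Algorithm 1.

Our analysis treats iterates as nearly critical points with distinct values, which links it to Sard's theorem. The elementary volume count is in the spirit of Yomdin [19], and our paths are discrete versions of Whitney's critical arc [18]. Logarithms appear because three is the largest dimension in which a Lipschitz Hessian suffices for Sard's theorem, an endpoint case due to Bates [2].

Section 1 introduces the approximate optimality condition that we use. Section 2 proves two geometric lemmas. The upper bounds are in section 3 and the matching examples in section 4.

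Throughout, $\epsilon$ is small and $h(x)=\|H(x)\|$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $n$, $K$ and the parameters of the algorithm. In sections 2 and 4, $C$ does not depend on $K$ unless stated.

## 1. Approximate optimality conditions

A point $x$ is second order critical exactly when $d=0$ minimizes $q_x$ on a ball [10, Theorem 1.1]. We relax this condition in the manner of [9]. Given a constant $\kappa$, to be fixed in Lemma 3.1, call $x$ *$\rho$-critical* if

$$q_x(d)\ge f(x)-\kappa\rho^3\qquad\text{whenever }\|d\|\le\rho.\tag{3}$$

**Lemma 1.1.** *If $H$ is $K$-Lipschitz and $x,y$ are $\rho$-critical, then, with constants depending on $K$ and $\kappa$,*

$$|f(x)-f(y)|\lesssim(\rho+\|x-y\|)^3,\tag{4}$$

$$\|g(x)\|^2\lesssim\rho^3(\rho+h(x)).\tag{5}$$

*Proof.* Let $\|u\|=\rho$. Adding (3) for $u$ and $-u$ gives $u^tH(x)u\ge-2\kappa\rho^3$. Hence, for $s\ge1$,

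$$q_x(su)-f(x)=s\,(q_x(u)-f(x))+\tfrac12(s^2-s)\,u^tH(x)u\ge-\kappa s^2\rho^3.$$

With (3) and Taylor's theorem, this yields $f(x)-f(x+d)\lesssim(\rho+\|d\|)^3$ for all $d$. Exchanging $x$ and $y$ gives (4).

Next apply (3) to a step of length $\tau=\rho\sqrt{\rho/(\rho+h(x))}$ along $-g(x)$. We get $\tau\|g(x)\|\le\kappa\rho^3+\frac12h(x)\tau^2\le(\kappa+\frac12)\rho^3$, which is (5). ∎

A *$\rho$-chain* is a finite set of $\rho$-critical points in the ball $\|x-x_0\|\le K$, each with $\|g(x)\|>\epsilon$, whose values of $f$ differ pairwise by at least $\rho^3/\kappa$.

## 2. Preliminary results

Call a finite sequence $(p_i)$ in $\mathbb R^\nu$ *spread* if $\|p_i-p_j\|^3\ge|i-j|$ for all $i,j$. Inequality (4) will turn chains into spread sequences. Define

$$\Phi_\nu(t)=t^{\min(\nu,3)}\quad(\nu\ne3),\qquad\Phi_3(t)=\frac{t^3}{\log^3(2+t)}.$$

We have $\Phi_\nu(Ct)\le C^3\Phi_\nu(t)$ for $C\ge1$. For $\nu\ge1$, the ratio $\Phi_\nu(t)/t$ is nondecreasing.

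**Lemma 2.1.** *Let $0\le\nu\le n$ and $t\gtrsim1$. A spread sequence in a ball of radius $t$ in $\mathbb R^\nu$ has $\lesssim\Phi_\nu(t)$ terms.*

*Proof.* We may assume $t\ge1$. Let $m$ be the number of terms. They are at mutual distances at least 1, so $m\lesssim t^\nu$. The first and last terms give $m\le1+8t^3$. This settles every case except $\nu=3$.

For a spread sequence in $\mathbb R^3$, put $D(z)=\min_i\|z-p_i\|$. Let $V_\ell$ be the infimum of $8^{-\ell}\operatorname{vol}\{D\le2^\ell\}$ over all spread sequences with $8^\ell$ terms. Clearly $V_0\ge1$. We claim that, for an absolute constant $c>0$,

$$V_\ell\ge c\sum_{j<\ell}V_j^{2/3}.\tag{6}$$

Fix a spread sequence $p_0,\dots,p_{8^\ell-1}$, and define

$$\varphi(z)=\min_i\left(i+16\|z-p_i\|^3\right).$$

Suppose that $i$ attains this minimum and that $p_{i'}$ is nearest to $z$. Then

$$16\|z-p_i\|^3\le16D(z)^3+\|p_i-p_{i'}\|^3\le16D(z)^3+8\|z-p_i\|^3,$$

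so $\|z-p_i\|^3\le2D(z)^3$. This has two consequences. First, the locally Lipschitz function $\varphi$ satisfies $\|\nabla\varphi\|\le192D^2$ almost everywhere. Second, if $\|z-p_k\|\le s$, then $|i-k|\le(3s)^3$ and $0\le\varphi(z)-i\le32s^3$. Hence $|\varphi(z)-k|\le59s^3$.

Let $j<\ell$ and $s=2^j$. Cut the indices into the $8^\ell/s^3$ blocks $bs^3\le k<(b+1)s^3$. Let $U_b$ be the set of points within distance $s$ of some $p_k$ of block $b$. Each block is a spread sequence, so $\operatorname{vol}U_b\ge s^3V_j$.

With $\psi(\tau)=\min(1,\max(0,2-|\tau|))$, set

$$u_b=\psi\!\left(\frac Ds\right)\psi\!\left(\frac{\varphi/s^3-b}{60}\right).$$

This function is Lipschitz, equals 1 on $U_b$ and vanishes where $D\ge2s$. It satisfies $\|\nabla u_b\|\le5D^2/s^3$ almost everywhere. Each point lies in the support of at most 241 of the $u_b$.

The Sobolev inequality $(\int|u|^{3/2})^{2/3}\lesssim\int\|\nabla u\|$ holds for compactly supported Lipschitz functions on $\mathbb R^3$ [16, Chapter V]. It gives $s^2V_j^{2/3}\lesssim\int\|\nabla u_b\|$. Summing over $b$ and multiplying by $s$,

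$$8^\ell V_j^{2/3}\lesssim\int_{\{D\le2^{j+1}\}}(D/2^j)^2.$$

Now sum over $j<\ell$. At each point the nonzero integrands form a geometric series with sum at most $16/3$, and they all vanish outside $\{D\le2^\ell\}$. This proves (6).

Since $\sum_{j<\ell}(j+1)^2\ge(\ell+1)^3/24$ for $\ell\ge1$, induction gives $V_\ell\ge a(\ell+1)^3$ with $a=\min(1,(c/24)^3)$.

Return to the given sequence and choose $\ell$ with $8^\ell\le m<8^{\ell+1}$. Then $2^\ell\le3t$, so the $2^\ell$-neighbourhood of the first $8^\ell$ terms lies in a ball of radius $4t$. Therefore $m\log^3(2m)\lesssim t^3$. If $m\ge t$, this gives $m\lesssim\Phi_3(t)$. Otherwise $m<t\lesssim\Phi_3(t)$. ∎

The next lemma shows that these bounds are attained, even by paths with unit steps.

**Lemma 2.2.** *Let $1\le\nu\le n$, let $\ell\ge1$ be an integer and let $0<\theta\le1$. There are distinct points $p_0=0,p_1,\dots,p_m$ in $\mathbb Z^\nu$, with $m\ge2^{\nu\ell}-1$ and $\|p_{i+1}-p_i\|=1$, such that*

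$$\|p_i\|\lesssim2^\ell\Big(1+\theta\sum_{s<\ell}2^{(\nu/3-1)s}\Big),\qquad\theta^3|i-j|\lesssim\|p_i-p_j\|^3.$$

*Proof.* In the grid $\{0,\dots,2^\ell-1\}^\nu$, an *$s$-cube* is a product of sets of the form $\{a2^s,\dots,(a+1)2^s-1\}$. A Hilbert ordering [1] lists the grid so that consecutive points are at distance 1 and, for every $s$, the points of each $s$-cube are listed consecutively.

Stretch every axis as follows. The interval $[a-1,a]$ has *level* $s$ if $2^s$ is the largest power of two dividing $a$, and it then receives the length $w_s=\lceil\theta2^{\nu s/3}\rceil$. Call the images of the grid points *nodes*, and join consecutive nodes by straight *edges*. Let the $p_i$ be the successive integer points of this simple path, translated so that $p_0=0$. Each axis has $2^{\ell-1-s}$ intervals of level $s$, which gives the bound on $\|p_i\|$.

An edge of level $s'$ leaves an $s'$-cube, and each cube is left at most once. Hence the part of the path within an $s$-cube has length at most

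$$\sum_{s'<s}2^{\nu(s-s')}w_{s'}\lesssim2^{\nu s}.$$

Moreover, nodes in different $s$-cubes are at distance at least $w_s$.

Let $i\ne j$ and $D=\|p_i-p_j\|\ge1$. Take the least $s<\ell$ with $w_s>4D$, or $s=\ell$ if there is none. Then $s\ge1$ and $w_{s-1}\le4D$, so $2^{\nu s}\lesssim(D/\theta)^3$. Any two nodes within distance $4D$ lie in the same $s$-cube. It suffices to prove $|i-j|\lesssim D+2^{\nu s}$.

Suppose first that $p_i$ is within $D$ of an end $u$ of its edge. Then $p_j$ is within $2D$ of a node. Since the nodes form a product set, $p_j$ is within $2D$ of an end $u'$ of its own edge. Thus $\|u-u'\|\le4D$, so $u$ and $u'$ share an $s$-cube and the bound follows.

Otherwise $p_j$ lies on an edge parallel to that of $p_i$ and spanning the same interval of the axis. If the two edges coincide, then $|i-j|=D$. If not, their corresponding ends are within $D$ of each other and so share $s$-cubes. At most one edge joins two given distinct $s$-cubes, so both edges lie within a single $s$-cube. The bound follows again. ∎

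Taking $\ell$ as large as the radius allows, we obtain for all large $t$ two kinds of such paths in the ball of radius $t$ about the origin. The choice $\theta=1$ gives

$$m\gtrsim\Phi_\nu(t),\qquad|i-j|\lesssim\|p_i-p_j\|^3.\tag{7}$$

For $\nu=3$, the choice $\theta=1/\ell$ gives

$$m\gtrsim t^3,\qquad|i-j|\lesssim(\log t)^3\,\|p_i-p_j\|^3.\tag{8}$$

## 3. Complexity bounds

Write $g_k=g(x_k)$ and $H_k=H(x_k)$. By [5, Theorem 3.1], $d_k$ is a global minimizer of the cubic model if and only if

$$B_kd_k=-g_k,\qquad B_k:=H_k+\lambda_kI\succeq0,\qquad\lambda_k=\|d_k\|/\alpha_k.\tag{9}$$

The minimizer is unique if $B_k\succ0$. From (9) we obtain

$$\Delta q_k=\tfrac12d_k^tB_kd_k+\tfrac12\lambda_k\|d_k\|^2.\tag{10}$$

We first reduce all three variants to counting chains. In the sums below, $\rho$ ranges over the integer powers of $\gamma_3$, which we call *scales*.

**Lemma 3.1.** *There is a constant $\kappa$ such that every admissible run yields $\rho$-chains $X_\rho$, empty unless $\rho\lesssim1$, with*

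$$N\lesssim\Lambda+\sum_\rho|X_\rho|.$$

*For capped ARC$_q$, the chains are also empty unless $\rho\gtrsim\sqrt\epsilon$.*

*Proof.* Let $\mathcal S$ and $\mathcal U$ be the sets of successful and unsuccessful iterations $k<N$. We will see that $\beta_N\gtrsim\epsilon^{2/3}$. Since $\beta_N\le\beta_0\gamma_3^{|\mathcal S|}\gamma_1^{|\mathcal U|}$, this gives $|\mathcal U|\lesssim\Lambda+|\mathcal S|$, so it suffices to count $\mathcal S$. On the ball containing the iterates, both $h$ and the oscillation of $f$ are $\lesssim1$. In particular, $\Delta q_k\lesssim1$ for $k\in\mathcal S$.

*ARC$_q$, capped or not.* Taylor's theorem and (10) give $r_k\ge1-K\alpha_k/3$. Therefore

$$\alpha_k\ge\alpha_{\min}:=\min\big(\alpha_0,\ 3\gamma_1(1-\eta_2)/K\big).$$

Assign to $k\in\mathcal S$ the scale $\rho$ with $\rho^3\le\Delta q_k<\gamma_3^3\rho^3$. By (9) and (10),

$$\lambda_k^3\le\lambda_k\|d_k\|^2/\alpha_{\min}^2\lesssim\rho^3.$$

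For $\|d\|\le\rho$, it follows that

$$q_{x_k}(d)-f(x_k)=\tfrac12(d-d_k)^tB_k(d-d_k)-\tfrac12d_k^tB_kd_k-\tfrac12\lambda_k\|d\|^2\ge-\Delta q_k-\tfrac12\lambda_k\rho^2.$$

Thus $x_k$ is $\rho$-critical if $\kappa$ is large enough. Iteration $k$ decreases $f$ by at least $\eta_1\rho^3$, so the iterates assigned to $\rho$ form a $\rho$-chain.

For $k\in\mathcal S$, (9) also gives $\epsilon<\|g_{k+1}\|\le(K/2+1/\alpha_{\min})\|d_k\|^2$. With a cap, we deduce

$$\Delta q_k\ge\frac{\|d_k\|^3}{2\alpha_{\max}}\gtrsim\frac{\epsilon^{3/2}}{\alpha_{\max}},\tag{11}$$

so that $\rho\gtrsim\sqrt\epsilon$.

*TR.* Put $\kappa_0=K/(6(1-\eta_2))$. Call iteration $k$ *steep* if $\Delta q_k\ge\kappa_0\delta_k^3$, and *flat* otherwise. By Taylor's theorem, steep iterations are very successful. At a flat iteration, $x_k$ is $\delta_k$-critical with constant $\kappa_0$, so (5) gives $\delta_k\gtrsim\epsilon^{2/3}$. Only flat iterations reduce the radius, and hence $\delta_k\gtrsim\epsilon^{2/3}$ for all $k\le N$.

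Assign to a flat successful iteration the scale with $\kappa_0\rho^3\le\Delta q_k<\kappa_0\gamma_3^3\rho^3$. Then $\rho\le\delta_k$, so $x_k$ is $\rho$-critical with constant $\kappa_0\gamma_3^3$. As before, the iterates assigned to $\rho$ form a $\rho$-chain.

It remains to count the steep iterations. Let $k_1<\dots<k_m$ be those with $\rho\le\delta_k<\gamma_3\rho$. Each of them raises the radius to at least $\gamma_3\rho$. So for $i<m$ there is $j_i$ with

$$k_i<j_i<k_{i+1},\qquad\delta_{j_i}\ge\gamma_3\rho>\delta_{j_i+1}\ge\gamma_1\delta_{j_i}.$$

Iteration $j_i$ is flat, and $x_{j_i}$ is $\rho$-critical with constant $\kappa_0(\gamma_3/\gamma_1)^3$. Between $j_i$ and $j_{i+1}$, iteration $k_{i+1}$ decreases $f$ by at least $\eta_2\kappa_0\rho^3$. Hence the $x_{j_i}$ form a $\rho$-chain of size $m-1$.

We have $m\ge1$ only if $\epsilon^{2/3}\lesssim\rho\lesssim1$, and there are $\lesssim\Lambda$ such scales. Taking for $X_\rho$ the larger of the two chains at scale $\rho$ completes the proof. ∎

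At scales below $\sqrt\epsilon$, a point of a chain must have a direction of high curvature. This costs the chain one dimension.

**Lemma 3.2.** *The chains of Lemma 3.1 satisfy $|X_\rho|\lesssim\Phi_n(1/\rho)$. Moreover, there are constants $c_0,C_0>0$ and a ball $\Omega$ of radius $\lesssim1$ such that, for all $\rho\le c_0\sqrt\epsilon$,*

$$|X_\rho|\lesssim\int_{\Omega_\rho}\frac{\Phi_{n-1}(h(z)/\rho)}{h(z)^n}\,dz,\qquad\Omega_\rho=\{z\in\Omega:\ \epsilon^2\le C_0\rho^3h(z)\}.\tag{12}$$

*Proof.* We begin with a general observation. Suppose that $\pi$ maps a subset $X$ of $X_\rho$ into a ball of radius $a\gtrsim\rho$ in $\mathbb R^\nu$, and that

$$|f(x)-f(y)|\le C(\rho+\|\pi x-\pi y\|)^3\qquad(x,y\in X).$$

Order $X$ by the values of $f$ and keep one point in every $\lceil8C\kappa\rceil$. If $x$ and $y$ are the $i$th and $j$th points kept, then $\rho+\|\pi x-\pi y\|\ge2\rho|i-j|^{1/3}$. The images of the kept points under $\pi/\rho$ are therefore spread, and Lemma 2.1 gives $|X|\lesssim\Phi_\nu(a/\rho)$. By (4) we may take $\pi$ to be the identity, which proves the first assertion.

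Now let $\rho\le c_0\sqrt\epsilon$. If $c_0$ is small, (5) implies, for all $x\in X_\rho$,

$$h(x)\ge\rho,\qquad\epsilon^2\lesssim\rho^3h(x),\qquad\|g(x)\|\lesssim\rho\,h(x).$$

Let $E_x$ be the ball of centre $x$ and radius $h(x)/(5K)$. All these balls lie in a ball $\Omega$ about $x_0$ of radius $\lesssim1$. For $z\in E_x$ we have $|h(z)-h(x)|\le h(x)/5$, so $E_x\subset\Omega_\rho$ for a suitable $C_0$.

Fix $z$ such that $X(z)=\{x\in X_\rho:z\in E_x\}$ is nonempty. This set lies in the ball of centre $z$ and radius $h(z)/(4K)$, on which $\|H-H(z)\|\le h(z)/4$. Let $v$ be a unit eigenvector of $H(z)$ with eigenvalue $\pm h(z)$. For $x,y\in X(z)$,

$$h(z)\,|v^t(x-y)|\le\|g(x)-g(y)\|+\tfrac14h(z)\|x-y\|,$$

and $\|g(x)-g(y)\|\lesssim\rho\,h(z)$. Hence $\|x-y\|\lesssim\rho+\|\pi x-\pi y\|$, where $\pi$ is the orthogonal projection onto $v^\perp$. By (4) and the observation, $|X(z)|\lesssim\Phi_{n-1}(h(z)/\rho)$. Finally,

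$$|X_\rho|=\sum_{x\in X_\rho}\int_{E_x}\frac{dz}{\operatorname{vol}E_x}\lesssim\int_{\Omega_\rho}\frac{|X(z)|}{h(z)^n}\,dz.\qquad∎$$

**Theorem 3.3 (Upper bounds).** *For every $K>0$, the upper bounds of the Main Theorem hold.*

*Proof.* Since $\Phi_n(t)/t$ is nondecreasing, Lemma 3.2 gives

$$\sum_{\rho\ge\tau}|X_\rho|\lesssim\Phi_n(1/\tau)\qquad(\tau>0).\tag{13}$$

For capped ARC$_q$, Lemma 3.1 then yields $N\lesssim\Phi_n(\epsilon^{-1/2})$, which is the second row of the table. For ARC$_q$ and TR we distinguish three cases.

*Case $n\le3$.* The integrand in (12) is $\rho^{1-n}/h(z)\lesssim\rho^{4-n}\epsilon^{-2}$. Using (12) for $\rho<\tau$ and (13) for the other scales, we get

$$N\lesssim\Lambda+\Phi_n(1/\tau)+\tau^{4-n}\epsilon^{-2}\qquad(\tau\le c_0\sqrt\epsilon).$$

For $n\le2$, the choice $\tau=c_0\sqrt\epsilon$ gives $N\lesssim\epsilon^{-n/2}$. For $n=3$, the choice $\tau=\sqrt\epsilon\,\Lambda^{-3/4}$ gives $N\lesssim\epsilon^{-3/2}\Lambda^{-3/4}$.

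*Case $n=4$.* By (13), the scales $\rho\ge\epsilon^{3/5}$ contribute $\lesssim\epsilon^{-9/5}$. For the other scales and $z\in\Omega_\rho$, we have $h(z)/\rho\gtrsim\epsilon^2/\rho^4\ge\epsilon^{-2/5}$. The integrand in (12) is therefore $\lesssim\Lambda^{-3}/(\rho^3h(z))$. For fixed $z$, the sum of $1/(\rho^3h(z))$ over the scales with $z\in\Omega_\rho$ is geometric, and is $\lesssim\epsilon^{-2}$. Integrating over $\Omega$ gives $N\lesssim\epsilon^{-2}\Lambda^{-3}$.

*Case $n\ge5$.* By (5), $X_\rho$ is empty unless $\rho\gtrsim\epsilon^{2/3}$. Then (13) gives $N\lesssim\epsilon^{-2}$. ∎

## 4. Examples attaining the bounds

Call a quadratic polynomial $P$ *$\sigma$-small at $x$* if $\|\nabla^iP(x)\|\lesssim\sigma^{3-i}$ for $i=0,1,2$. Such a polynomial is $(\sigma+\|x-y\|)$-small at any point $y$.

We use Whitney's extension theorem in the following form [16, Chapter VI, Theorem 4]. Suppose that finitely many distinct points $x_k$ and quadratics $Q_k$ satisfy

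$$Q_k\text{ is 1-small at }x_k,\qquad Q_j-Q_k\text{ is }\|x_j-x_k\|\text{-small at }x_k.\tag{14}$$

Then some $f\in\mathcal C^2(\mathbb R^n)$ has Taylor polynomial $Q_k$ at each $x_k$, and $|f|$, $\|g\|$, $\|H\|$ and the Lipschitz constant of $H$ are all $\lesssim1$.

Each example is specified by distinct points $x_0,\dots,x_{N+1}$ of norm $\lesssim1$ and matrices $B_0,\dots,B_N\succ0$. Let $\beta_k$ be the sequence produced when all iterations are very successful. Put $d_k=x_{k+1}-x_k$. Put $\lambda_k=\|d_k\|/\alpha_k$ for the cubic variants and $\lambda_k=0$ for TR. Starting from $f_0=0$, define

$$f_{k+1}=f_k-\tfrac12d_k^tB_kd_k-\tfrac12\lambda_k\|d_k\|^2,$$

$$Q_k(x_k+u)=f_k-d_k^tB_ku+\tfrac12u^t(B_k-\lambda_kI)u.$$

**Lemma 4.1.** *Suppose that $Q_0,\dots,Q_N$ satisfy (14), that $\|B_kd_k\|>\epsilon$ for $k\le N$ and, for TR, that $\|d_k\|\le\delta_k$. Then there is a function $f$ for which $x_0,\dots,x_N$ is an admissible run with some $K\lesssim1$, and $r_k=1$ for $k<N$. The diameter of $\{f\le f(x_0)\}$ and the gap $f(x_0)-\inf f$ are $\lesssim1$.*

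*Proof.* Take the Whitney extension and add $\max(0,\|x\|-R)^3$, where $R=1+\max_k\|x_k\|$. This term bounds the level set, has a Hessian with Lipschitz constant $\lesssim1$, and vanishes near the $x_k$.

Suppose that the algorithm has reached $x_k$ and $\beta_k$. Then $d_k$ is the unique solution of the subproblem. For the cubic variants this follows from (9). For TR, $d_k$ is the Newton step of a strictly convex model and lies in the trust region. In both cases $\Delta q_k=f_k-f_{k+1}$, so $r_k=1$ and the induction continues. ∎

### 4.1 Short steps

**Theorem 4.2.** *For each of the three variants, every $n$ and all sufficiently large $K$, we have $W_n(\epsilon)\gtrsim\Phi_n(\epsilon^{-1/2})$.*

*Proof.* Take the path (7) with $\nu=n$ and $t=\epsilon^{-1/2}$. Set $N=m-1$, $x_k=\sqrt\epsilon\,p_k$ and $B_k=2\sqrt\epsilon\,I$. Then $\|B_kd_k\|=2\epsilon$, $\|d_k\|=\sqrt\epsilon\le\beta_0$ and $\lambda_k\lesssim\sqrt\epsilon$. So $Q_k-f_k$ is $\sqrt\epsilon$-small at $x_k$.

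For $j\ne k$ we have $\|x_j-x_k\|\ge\sqrt\epsilon$ and

$$|f_j-f_k|\lesssim\epsilon^{3/2}|j-k|\lesssim\|x_j-x_k\|^3.$$

Hence (14) holds and Lemma 4.1 applies. ∎

This completes the second row of the table, and the first row for $n\le2$.

### 4.2 Alternating between two sheets

Without a cap, $\alpha_k$ may grow so large that long steps produce almost no decrease. The iterates can then jump back and forth between two copies of a path, placed in nearby parallel hyperplanes.

Given $\mu\in[\sqrt\epsilon,1]$, put $\rho=(\epsilon^2/\mu)^{1/3}$ and $\omega=\epsilon/\mu$. Then $\omega\le\rho\le\mu$ and $\mu\omega^2=\rho^3$. We will use steps of length $\lesssim1$ such that, for some unit vector $v$,

$$B_k=\mu vv^t+\rho^3I,\qquad|v^td_k|=\omega,\qquad\lambda_k\lesssim\rho,\qquad\lambda_k\|d_k\|^2\lesssim\rho^3.\tag{15}$$

For such a step, $\|B_kd_k\|\ge(\mu+\rho^3)\omega>\epsilon$ and $f_k-f_{k+1}\lesssim\rho^3$. Furthermore,

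$$Q_k=f_k+S_k+P_k,\qquad S_k(x)=\tfrac12\mu\big(v^t(x-x_{k+1})\big)^2,\tag{16}$$

where $P_k(x_k+u)=-\frac12\rho^3-\rho^3d_k^tu+\frac12(\rho^3-\lambda_k)\|u\|^2$. At $x_k$, the polynomial $S_k$ is $\mu$-small and $P_k$ is $\rho$-small.

**Theorem 4.3.** *For ARC$_q$ without a cap and for TR, and all sufficiently large $K$,*

$$W_3(\epsilon)\gtrsim\epsilon^{-3/2}\Lambda^{-3/4},\qquad W_n(\epsilon)\gtrsim\Phi_{n-1}(\epsilon^{-2/3})\quad(n\ge4).$$

*Proof.* Take $\mu=1$ if $n\ge4$, and $\mu=\sqrt\epsilon\,\Lambda^{9/4}$ if $n=3$. Then $\mu/\rho$ equals $\epsilon^{-2/3}$ and $\Lambda^3$ respectively. Let $p_0,\dots,p_m$ be the path (7) with $\nu=n-1$ and $t=\mu/\rho$.

*Centres.* We choose points $z_0,\dots,z_M$ of norm $\lesssim1$, with consecutive ones at distance $20\mu$, such that

$$\|z_a-z_b\|\ge20\mu,\qquad m\rho^3|a-b|\lesssim\|z_a-z_b\|^3\qquad(a\ne b).\tag{17}$$

For $n\ge4$, take $M=1$. Then (17) holds because (7) implies $m\lesssim t^3$.

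For $n=3$, the $p_i$ are distinct integer points in a disc, so $m$ is of order $\Lambda^6$ and $m\rho^3\lesssim\mu^3\Lambda^{-3}$. Take for $(z_a)$ the path (8) in the ball of radius $1/\mu$, multiplied by $20\mu$. Then (17) holds, and $M\gtrsim\mu^{-3}$.

*Clusters.* For $a<M$, choose a unit vector $v_a$ orthogonal to $z_{a+1}-z_a$, and a linear isometry $J_a:\mathbb R^{n-1}\to v_a^\perp$. Cluster $a$ consists of the points

$$y_{2(am+i)}=z_a+J_a(\rho p_i),\qquad y_{2(am+i)+1}=z_a+J_a(\rho p_i+3\mu e_1)+\omega v_a\qquad(0\le i<m).$$

It starts at $z_a$ and lies within $5\mu$ of $z_a$. Put $y_{2mM}=z_M$. Every step starting in cluster $a$, including the step to $z_{a+1}$, has component $\pm\omega$ along $v_a$.

*The run.* A short initial phase lets $\beta_k$ grow. Let $k_0$ be the least integer with $\gamma_3^{k_0-1}\ge\epsilon^{-2}$, so that $k_0\lesssim\Lambda$. Place $x_0,\dots,x_{k_0-1}$ in order on a line with spacing $\sqrt\epsilon$, with norms $\lesssim1$ and at distance at least 1 from all the $y_i$. Then set $x_{k_0+i}=y_i$ and $N=k_0+2mM-1$. Define

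$$B_k=\frac{2\epsilon}{\|d_k\|}I\quad(k<k_0),\qquad B_k=\mu v_av_a^t+\rho^3I\quad(x_k\text{ in cluster }a).$$

For $k<k_0-1$ we have $\|d_k\|=\sqrt\epsilon$ and $\lambda_k\lesssim\sqrt\epsilon$. For $k\ge k_0-1$ we have $\|d_k\|\lesssim1$ and $\beta_k\ge\beta_0\epsilon^{-2}$, so $\lambda_k\lesssim\epsilon^2\le\rho^3$. Hence (15) holds in the clusters, $\|B_kd_k\|>\epsilon$ for all $k$, and $\|d_k\|\le\delta_k$ for TR.

*Verification of (14).* Let $j\ne k$ and $D=\|x_j-x_k\|$. If $j,k<k_0$, the argument of Theorem 4.2 applies. If both points lie in clusters, there are three cases.

1. They lie in the same cluster and $j-k$ is even. Then $S_j=S_k$, and $\rho^3|j-k|\lesssim D^3$ by (7).
2. They lie in the same cluster and $j-k$ is odd. Then $D\ge\mu$, and $\rho^3|j-k|\le2m\rho^3\lesssim\mu^3\le D^3$.
3. They lie in clusters $a\ne b$. Then $D\ge\frac12\|z_a-z_b\|\ge\mu$, and $\rho^3|j-k|\le4m\rho^3|a-b|\lesssim D^3$ by (17).

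In every case $\rho\lesssim D$ and $|f_j-f_k|\lesssim D^3$, and either $S_j=S_k$ or $\mu\le D$. By (16), $Q_j-Q_k$ is $D$-small at $x_k$.

These estimates, together with $f_{k_0-1}-f_{k_0}\lesssim\epsilon$, show that $|f_k|\lesssim1$. So each $Q_k$ is 1-small at $x_k$. This also settles the pairs with exactly one index below $k_0$, because $D\ge1$ for them.

Lemma 4.1 now applies, with $N\ge mM$. For $n\ge4$ we have $mM\gtrsim\Phi_{n-1}(\epsilon^{-2/3})$. For $n=3$ we have $mM\gtrsim\Lambda^6\mu^{-3}=\epsilon^{-3/2}\Lambda^{-3/4}$. ∎

Theorems 3.3, 4.2 and 4.3 prove the Main Theorem. It extends to the acceptance test of the original ARC.

**Corollary 4.4.** *The entries of the Main Theorem for ARC$_q$, with and without a cap, are unchanged if the denominator of $r_k$ is replaced by the decrease $\Delta c_k$ of the cubic model.*

*Proof.* By (10), $\Delta c_k=\Delta q_k-\frac13\lambda_k\|d_k\|^2$ lies between $\frac13\Delta q_k$ and $\Delta q_k$. The proof of Lemma 3.1 therefore holds with the same $\alpha_{\min}$ and with $\eta_1/3$ in place of $\eta_1$. In the examples the new ratio is at least 1, so the runs are the same. ∎

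### 4.3 The size of the cap

Dussault and Orban [11, Theorem 2.4] bound the number of successful iterations by $\mathcal O(\alpha_{\max}\epsilon^{-3/2})$. The factor $\alpha_{\max}$ cannot be improved, even for bounded iterates.

**Proposition 4.5.** *Let $n\ge6$, let $K$ be sufficiently large, and run capped ARC$_q$ with $\alpha_0=\alpha_{\max}=A$, where $1\le A\le\epsilon^{-1/2}$. Then $W_n(\epsilon)$ is of order $A\epsilon^{-3/2}$. The constants may depend on $K$, but neither they nor the threshold on $K$ depend on $A$.*

*Proof.* Here $\alpha_{\min}$ is bounded below independently of $A$. So (11) gives $|\mathcal S|\lesssim A\epsilon^{-3/2}$, and $|\mathcal U|\lesssim1+|\mathcal S|+\log A$.

For the lower bound, take $\mu=A\sqrt\epsilon$, so that $\rho^3=\epsilon^{3/2}/A$. Use the path (7) with $\nu=4$ and $t=1/\rho$. With $s_k=k\bmod2$, set

$$x_k=(\rho p_k,\ s_k\sqrt\epsilon,\ s_k\omega,\ 0,\dots,0),\qquad B_k=\mu e_6e_6^t+\rho^3I.$$

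Then $\|d_k\|\lesssim\sqrt\epsilon$ and $\lambda_k\lesssim\sqrt\epsilon/A$, so (15) holds with $v=e_6$. By (7), $\rho^3|j-k|\lesssim\|x_j-x_k\|^3$.

If $j-k$ is even, then $S_j=S_k$. If it is odd, then $\|x_j-x_k\|\ge\sqrt\epsilon$, while $S_j-S_k$ is affine, with gradient of norm $\epsilon$ and value $-\rho^3/2$ at $x_k$. It is thus $\sqrt\epsilon$-small at $x_k$. Hence (14) holds, and Lemma 4.1 gives a run with $N=m-1\gtrsim\rho^{-3}=A\epsilon^{-3/2}$. ∎

## Conclusion

For Lipschitz Hessians, exact steps and bounded iterates, ARC$_q$ without a cap has the same worst case order as its trust region counterpart in every fixed dimension. Compactness yields the $\mathcal O(\epsilon^{-3/2})$ bound for both methods up to dimension three, and for neither beyond it. In order of magnitude, a fixed cap on $\alpha_k$ gains nothing in dimensions one and two. It gains a factor $\Lambda^{9/4}$ in dimension three, $\epsilon^{-1/2}\Lambda^{-3}$ in dimension four and $\epsilon^{-1/2}$ in higher dimensions.

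Our examples change with $\epsilon$, and we have not determined the slowest rate possible on a single function. Inexact steps and the scaled norms of [10, Section 5] are also outside the present analysis.

## References

[1] J. Alber and R. Niedermeier. On multidimensional curves with Hilbert property. *Theory of Computing Systems*, 33:295–312, 2000.

[2] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the AMS*, 117:279–283, 1993.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming*, 127(2):245–295, 2011.

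[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Mathematical Programming*, 130(2):295–319, 2011.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. An example of slow convergence for Newton's method on a function with globally Lipschitz continuous Hessian. Technical Report RAL-TR-2013-004, 2013.

[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, 2022.

[10] J.-P. Dussault. ARC$_q$: a new Adaptive Regularization by Cubics variant. *Optimization Methods & Software*. Statements and numbering refer to the author's manuscript.

[11] J.-P. Dussault and D. Orban. Scalable adaptive cubic regularization methods. arXiv:2103.16659, 2021.

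[12] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19(1):414–444, 2008.

[13] S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$. arXiv:2408.09124, 2024.

[14] Y. Jiang, N. Marumo, B. Jiang, and A. Takeda. The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428, 2026.

[15] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] Y. Sun and C. Bao. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.

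[18] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

[19] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
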